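\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\bw}{\mathbf{W}}
\newcommand{\bu}{\mathbf{U}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bp}{\beta^{\dagger}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\argmin}{\mathrm{argmin}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}

\begin{document}

\title{Basis pursuit is an implicit Lasso:\\ limit laws and fixed design inference in misspecified linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a fixed design of full row rank, every regression function can be written as a linear model, and the basis pursuit solution has been proposed as the target of inference. We determine this target on the $n^{-1/2}$ scale, for an arbitrary function of few variables and a realization of a correlated Gaussian design. It solves a Lasso problem with penalty $\tau\,\Phi^{-1}(1-n/(2p))/\sqrt n$, where $\tau$ is the size of the nonlinearity. This gives central limit theorems for single coefficients of the minimum $\ell_1$-norm interpolator. It also shows that the average coverage of de-sparsified Lasso intervals on the active set is nominal if $\tau^2\log(p/n)\to0$, and tends to zero if $\tau^2\log(p/n)\to\infty$. Valid intervals of length $O(n^{-1/2})$ exist when the noise variance is known. When it is unknown they do not, and for uncorrelated design we find the optimal length with its constant.
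\end{abstract}

\section{Introduction}

A confidence interval from a wrong model is useful only if we know what it covers. B\"uhlmann and van de Geer \cite{bvdg15} studied this question for the de-sparsified Lasso \cite{zz14,vdg14}. For random design their target is the linear projection of the regression function $f^0$. For fixed design they observed that the vector $\ff$ of function values always satisfies $\ff=\bx\beta$ for some $\beta$, and they chose the solution $\bp$ of smallest $\ell_1$-norm, that is, basis pursuit \cite{cds98}. The same target is used in \cite{meins15}. They proved that the usual intervals are valid whenever the Lasso is close enough to $\bp$ in $\ell_1$-norm.

What $\bp$ looks like for a nonlinear $f^0$ remained unknown. In the simulations of \cite{bvdg15} the average coverage is good, but a few coefficients are covered poorly. The authors suggested that the intervals might cover some other sparse solution, and regarded this as computationally impossible to check.

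We settle these questions for Gaussian designs. The main step is a distribution theory for single coordinates of basis pursuit.
\begin{itemize}
\item Up to $o_P(n^{-1/2})$ in each equation, $\bp$ satisfies the optimality conditions of a Lasso with an explicit penalty (Theorem \ref{th1}). The covariance matrix only needs a bounded spectrum and inverse, and $f^0$ needs no regularity or moments. Limit laws follow (Corollary \ref{cor2}, Theorem \ref{th2}).
\item No solution of $\bx\beta=\ff$ satisfies the condition in \cite{bvdg15} unless the nonlinearity is of size $o(n^{-1/2})$ (Proposition \ref{prop1}). The intervals tolerate much more, but for a fixed nonlinear $f^0$ their average coverage on the active set tends to zero as $p/n\to\infty$ (Theorem \ref{th3}).
\item We give valid intervals for $\bp$, and a lower bound on their length when the noise variance is unknown (Theorem \ref{th4}).
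\end{itemize}

The closest earlier work is on interpolation of noisy data by basis pursuit. Its $\ell_2$-error is at most of the order of the noise level \cite{woj10,clvdg22}. For isotropic Gaussian design the squared error is asymptotic to $\sigma^2/\log(p/n)$ \cite{wdy22}; see also \cite{kp26}, and \cite{lw21} for $p\asymp n$. These results concern global errors, which are far larger than $n^{-1/2}$. Descriptions by soft thresholding are known for the Lasso with a positive penalty \cite{bm12,jm18,cmw23,bz23}, and its risk is known for single-index responses \cite{tah15}. The de-biasing formulas in \cite{cmw23,bz23} divide the residuals by $n$ minus the number of active variables, and both are zero for basis pursuit. To our knowledge, no limit law for a given coefficient of basis pursuit was available, even for a correct linear model.

\section{Basis pursuit for potentially misspecified linear models}

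Let $\bx$ be an $n\times p$ design of rank $n$, with rows $X^{(i)}$ and columns $X_j$. We observe
\[
Y=\ff+\xi,\qquad \ff=(f^0(X^{(1)}),\ldots,f^0(X^{(n)}))^T .
\]
The basis pursuit parameter is
\begin{equation}\label{bp}
\bp\in\argmin\{\|\beta\|_1;\ \bx\beta=\ff\}.
\end{equation}
By duality there is $u^\dagger\in\R^n$ such that $z^\dagger=\bx^Tu^\dagger$ is a subgradient of $\|\cdot\|_1$ at $\bp$. Any measurable choice of $(\bp,u^\dagger)$ is allowed.

As in \cite[Sec.~4]{bvdg15}, the design is a realization of i.i.d.\ copies of a centered vector $X^{(0)}$ with covariance matrix $\Sigma$. Fixed design coverage means coverage under $\PP[\,\cdot\,|\bx]$. The symbols $O_P$ and $o_P$ refer to all the randomness, and all quantities may depend on $n$. We write $\Theta=\Sigma^{-1}$ and $\hat\Sigma=\bx^T\bx/n$, and $\Sigma_j,\Theta_j$ for columns. The letter $N$ denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi=1-\bar\Phi$.

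Let $S$ be a set of $s\ge1$ variables containing those on which $f^0$ depends. Let $\beta^*$ be the least squares coefficient of $\ff$ on $\bx_S$, padded with zeros. The nonlinear part of $\ff$ and its size are
\[
g=\ff-\bx\beta^*,\qquad \tau=\|g\|_2/\sqrt n .
\]
Define
\begin{equation}\label{def}
\alpha=\Phi^{-1}\Big(1-\frac n{2p}\Big),\qquad
\lambda=\frac{\tau\alpha}{\sqrt n},\qquad
c=\Sigma\beta^*+\bx^Tg/n .
\end{equation}
If $p/n\to\infty$, then $\alpha\sim\sqrt{2\log(p/n)}$. Finally, the Lasso with Gram matrix $\Sigma$ is the map
\[
\LL(c,\lambda)=\argmin_\beta\big(\beta^T\Sigma\beta/2-c^T\beta+\lambda\|\beta\|_1\big).
\]
For $\Sigma=I$ it is componentwise soft thresholding, $\soft_\lambda(x)=\sign(x)(|x|-\lambda)_+$.

Here is a heuristic for the penalty. The vector $u^\dagger$ is nearly parallel to $g$, and $|X_j^Tu^\dagger|$ reaches $1$ for about $n$ of the $p$ columns. This suggests $\|u^\dagger\|_2\approx1/\alpha$, so that a variable enters when its correlation $|X_j^Tg|/n$ reaches $\lambda$.

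\section{The basis pursuit parameter}

\noindent\textbf{Assumptions.} For a constant $K<\infty$:
\begin{description}
\item[(A1)] $\Sigma$ has unit diagonal and eigenvalues in $[1/K,K]$. Each coordinate of $X^{(0)}$ has sub-Gaussian norm at most $K$.
\item[(A2)] The matrix $\bw=\bx-\bx_S\Sigma_{SS}^{-1}\Sigma_{S\bullet}$ is Gaussian and independent of $(\bx_S,\ff)$.
\item[(A3)] $s=o(\sqrt n/\log p)$.
\end{description}
For Gaussian design, (A2) holds for every measurable $f^0$ that depends only on the variables in $S$. These variables themselves need not be Gaussian. In this section $\ff$ may be any random vector satisfying (A2). In particular we may take $Y$ in place of $\ff$, and then $\bp$ is the minimum $\ell_1$-norm interpolator of the data. The order of sparsity in (A3) is the one used in \cite{bvdg15}. Put
\[
\eta=\frac{\log\alpha}{\alpha}+\frac{s\log p}{\sqrt n},\qquad \delta=\sqrt{\eta/\alpha}.
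\]
If $p/n\to\infty$, then $\eta\to0$ and eventually $\delta\le\eta$.

\begin{theo}\label{th1}
Assume (A1)--(A3) and $p/n\to\infty$. Then
\begin{equation}\label{main}
\Sigma\bp+\lambda z^\dagger=c+\tau R/\sqrt n,\qquad\mbox{and hence}\qquad \bp=\LL(c+\tau R/\sqrt n,\lambda),
\end{equation}
where $R$ is small in the following sense. There are a constant $C$ and events $\mathcal E_n$ with $\PP[\mathcal E_n]\to1$ such that
\begin{equation}\label{tail}
\PP\big[\mathcal E_n,\ |R_j|>C(\eta+\delta x)\big]\le e^{-x^2}\qquad(x\ge0,\ j=1,\ldots,p).
\end{equation}
In particular, $\max_j\EE[|R_j|1_{\mathcal E_n}]=O(\eta)$.
\end{theo}
All proofs are in Section \ref{proofs}.

\medskip\noindent
\textbf{Remark 1.} A linear part of the signal may be much less sparse. Suppose that $\ff$ is replaced by $\ff+\bx\theta$, where $\theta$ is deterministic with $s_1=o(n/\log^2(p/n))$ non-zero entries. Theorem \ref{th1} then holds with $\beta^*+\theta$ in place of $\beta^*$ and with $\alpha^2\sqrt{s_1/n}$ added to $\eta$.

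\subsection{Single coefficients}

To pass from the equations (\ref{main}) to single coefficients, put $w_{jl}=\max_{A\ni j,l}|((\Sigma_{AA})^{-1})_{jl}|$.
\begin{description}
\item[(A4)] $\max_j\sum_lw_{jl}\le K$.
\end{description}
This is a stronger relative of a condition in \cite{jm18}. Under (A1) it holds for block-diagonal $\Sigma$ with bounded blocks. It also holds for $\Sigma_{jl}=\rho^{|j-l|}$ with $|\rho|<1$, where each $(\Sigma_{AA})^{-1}$ is tridiagonal and $w_{jl}\le|\rho|^{|j-l|}/(1-\rho^2)$ for $l\ne j$. These two cases include all designs simulated in \cite{bvdg15}.

\begin{corr}\label{cor1}
Assume (A1)--(A4) and $p/n\to\infty$. For every sequence of indices $j$,
\[
\bp_j=\LL_j(c,\lambda)+O_P(\tau\eta/\sqrt n).
\]
Moreover, $\|\bp-\beta^*\|_\infty=O_P(\tau\sqrt{\log(p)/n})$.
\end{corr}
Thus the interpolator has the usual sup-norm rate of a tuned Lasso, although its $\ell_2$-error decays only logarithmically \cite{wdy22}.

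For a limit law, let the pairs $(X_S^{(i)},\ff_i)$ be i.i.d.\ copies of $(X_S^{(0)},F)$, with $S$ and the law of this pair not depending on $n$. Let $\beta^0$ be the coefficient of the population projection of $F$ on $X_S^{(0)}$, padded with zeros. By (A2) it is the random design target of \cite{bvdg15}. Write
\[
\eps=F-(X^{(0)})^T\beta^0,\quad \tau_0^2=\EE\eps^2,\quad A=\{j;\ \beta_j^0\ne0\},\quad \nu=(\Sigma_{AA})^{-1}\sign(\beta^0_A).
\]

\begin{corr}\label{cor2}
In this setting assume (A1)--(A4), $p/n\to\infty$, $\EE F^4<\infty$ and $\tau_0>0$. Assume also the irrepresentable condition \cite{zy06} that $\|\Sigma_{A^cA}\nu\|_\infty\le1-c_1$ for a constant $c_1>0$. Then
\[
\sqrt n(\bp_A-\beta^0_A)+\tau_0\alpha\nu\ \Rightarrow\
\NN\Big(0,\ (\Sigma_{AA})^{-1}\,\EE\big[\eps^2X_A^{(0)}(X_A^{(0)})^T\big]\,(\Sigma_{AA})^{-1}\Big),
\]
and $\sqrt n\bp_j=o_P(1)$ for every sequence $j\notin A$.
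\end{corr}
After a deterministic shift, basis pursuit therefore has the limit law of least squares on the true support. The fixed design and random design targets differ by a multiple of $\sqrt{\log(p/n)}$ standard errors.

\medskip\noindent
\textbf{Remark 2.} For other designs the two targets can differ by a constant. Let $X^{(0)}=\varrho\tilde X$ with $\tilde X\sim\NN(0,I)$. Here $\varrho$ is independent of $\tilde X$, non-constant, bounded away from $0$ and $\infty$, and $\EE\varrho^2=1$. Take $f^0(x)=x_1^3$. Dividing the $i$th equation in (\ref{bp}) by $\varrho_i$ does not change $\bp$. Corollary \ref{cor2} with $F=\varrho^2\tilde X_1^3$ then gives $\bp_1\to3$, whereas the projection coefficient is $3\EE\varrho^4>3$. A similar reweighting was found for minimum $\ell_2$-norm interpolation in \cite{shamir22}.

\subsection{Dimension proportional to sample size}

If $p/n\to\kappa\in(1,\infty)$, the remainder in (\ref{main}) is no longer negligible. For uncorrelated design we can identify its effect. In this regime let $\alpha=\Phi^{-1}(1-1/(2\kappa))$ and define $\omega>1$ by
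\[
\omega^{-2}=\alpha\,(2\kappa\varphi(\alpha)-\alpha).
\]

\begin{theo}\label{th2}
Assume (A1)--(A3), $\Sigma=I$, $p/n\to\kappa\in(1,\infty)$ and $\PP[\tau>0]\to1$. For any sequence $j$, condition on $(\bx_S,X_j,\ff)$ and let $N$ be independent of these variables. The L\'evy distance between the conditional laws of
\[
\sqrt n\,\bp_j/\tau\qquad\mbox{and}\qquad \soft_{\alpha\omega}\big(\sqrt n\,c_j/\tau+\sqrt{\omega^2-1}\,N\big)
\]
tends to zero in probability.
\end{theo}
The constants are those predicted by state evolution at zero penalty \cite{bm12,lw21}. As $\kappa\to\infty$ we have $\omega^2-1\sim2/\alpha^2$, in agreement with Theorem \ref{th1}.

\section{Inference in the fixed design model}

Let $\hat\beta$ be the Lasso of $Y$ on $\bx$, and let $\hat\Theta$ be the nodewise Lasso estimate of $\Theta$ \cite{vdg14}. The de-sparsified Lasso and its interval of nominal level $1-\gamma$ are
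\[
\hat b=\hat\beta+\hat\Theta\bx^T(Y-\bx\hat\beta)/n,\qquad
\mathrm{CI}_j=\hat b_j\pm q\,\hat\sigma\sqrt{(\hat\Theta\hat\Sigma\hat\Theta^T)_{jj}/n},
\]
where $q=\Phi^{-1}(1-\gamma/2)$ and $\hat\sigma^2=\|Y-\bx\hat\beta\|_2^2/n$. We work under conditions favorable to this procedure.
\begin{description}
\item[(A5)] $X^{(0)}$ is Gaussian, $\ff_i=f^0(X_S^{(i)})$ and $\PP[\tau\le K]\to1$. The noise $\xi\sim\NN(0,\sigma^2I)$ is independent of $\bx$, with $\sigma>0$ fixed. Each row of $\Theta$ has at most $d=o(\sqrt n/\log p)$ non-zero entries. All tuning parameters equal $D\sqrt{\log(p)/n}$ for a sufficiently large constant $D$.
\end{description}
Theorem 2 of \cite{bvdg15} applies to a solution $\beta$ of $\bx\beta=\ff$ under its condition (B2), which is $\|\hat\beta-\beta\|_1=o_P(1/\sqrt{\log p})$.

\begin{prop}\label{prop1}
Assume (A1)--(A3), (A5), $p/n\to\infty$ and $\PP[\tau>0]\to1$. With probability tending to one, every solution of $\bx\beta=\ff$ has at least $n-s$ non-zero entries and satisfies
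\[
\|\beta-\beta^*\|_1\ge(1-o(1))\,\tau\sqrt n/\alpha .
\]
If (B2) holds for some choice of solution, then $\tau=o_P(n^{-1/2})$.
\end{prop}
For a fixed nonlinear $f^0$ there is thus no other sparse solution to which that theory applies. We next compute the actual coverage. Let $S^\dagger$ be the support of $\bp$. As in \cite{bvdg15}, consider
\[
\mathrm{avgcov}=|S^\dagger|^{-1}\sum_{j\in S^\dagger}\PP[\bp_j\in\mathrm{CI}_j\,|\,\bx].
\]

\begin{theo}\label{th3}
Under the conditions of Proposition \ref{prop1},
\[
\mathrm{avgcov}=|S^\dagger|^{-1}\sum_{j\in S^\dagger}\big\{\Phi(q'-\mu_j)-\Phi(-q'-\mu_j)\big\}+o_P(1),
\qquad \mu_j=\frac{\tau\alpha}{\sigma\sqrt{\Theta_{jj}}},
\]
where $q'=q\sqrt{1+\tau^2/\sigma^2}$. Hence, in probability, $\mathrm{avgcov}\to1-\gamma$ if $\tau^2\log(p/n)\to0$, and $\mathrm{avgcov}\to0$ if $\tau^2\log(p/n)\to\infty$.
\end{theo}
The failure includes the large coefficients. Under (A5) and the conditions of Corollary \ref{cor2}, Lemma \ref{lem2} below gives $\hat b_j-\beta_j^0=O_P(n^{-1/2})$. So the coverage of $\bp_j$ tends to zero for every $j\in A$ with $\nu_j\ne0$.

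\subsection{Valid intervals}

The de-sparsified Lasso removes a shrinkage that is part of the target. If $\sigma$ is known, we can put it back. Let $\tilde\Theta$ be the symmetrization of $\hat\Theta$ that keeps the entry of smaller modulus \cite{cll11}, and define
\[
\hat\lambda=\alpha\sqrt{(\hat\sigma^2-\sigma^2)_+/n},\qquad
\check\beta=\argmin_\beta\big((\beta-\hat b)^T\tilde\Theta^{-1}(\beta-\hat b)/2+\hat\lambda\|\beta\|_1\big).
\]
For unknown $\sigma$ we consider $X^{(0)}\sim\NN(0,I)$. We call intervals $I_n(\bx,Y)$ \emph{honest} if $\liminf_n\PP[\bp_1\in I_n]\ge1-\gamma$ for every $\sigma\in(0,1]$ and every sequence $f^0(x)=x_1+h_n(x_2)$ with $\EE h_n(N)^4\le3$. This requirement is weaker than conditional coverage.

\begin{theo}\label{th4}
Assume (A1)--(A5) and $p/n\to\infty$.
\begin{enumerate}
\item The interval $\check\beta_j\pm K\sigma(1+\sqrt{2\log(1/\gamma)})/\sqrt n$ covers $\bp_j$ with conditional probability at least $1-\gamma-o_P(1)$. If $\Sigma=I$, so does the image of $\hat b_j\pm q\sigma/\sqrt n$ under $\soft_{\hat\lambda}$.
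\item Let $\Sigma=I$ and $J=\hat b_j\pm q\hat\sigma/\sqrt n$. The convex hull of $J$ and $\soft_{\hat\sigma\alpha/\sqrt n}(J)$ has the same coverage property. It does not use $\sigma$, and its length is at most $\hat\sigma(\alpha+2q)/\sqrt n$.
\item Let $I_n$ be honest. In the linear model $f^0(x)=x_1$, $\sigma=1$, for every $\epsilon>0$,
\[
\liminf_n\PP\Big[\mathrm{length}(I_n)\ge(1-\epsilon)\sqrt{2\log(p/n)/n}\Big]\ge1-2\gamma .
\]
\end{enumerate}
\end{theo}
For $\gamma<1/2$, statements 2 and 3 match including the constant. The extra length is needed even when the linear model is correct, because the data cannot separate nonlinearity from noise.

\section{Some numerical values}

We evaluate the limit formulas for the regression function of model (M1) in \cite{bvdg15},
\[
f^0(x)=-5+2\sin(\pi x_1x_2)+4(x_3-0.5)^2+2x_5+x_6 ,
\]
with $\sigma=1$. We take $\Sigma=I$, whereas (M1) has one correlated pair. Here $\tau_0^2=34-2(1+4\pi^2)^{-1/2}\approx33.7$. For $j\in\{3,5,6\}$, Theorem \ref{th2} and Lemma \ref{lem2} give
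\[
\sqrt n(\hat b_j-\bp_j)\Rightarrow\NN\big(\tau_0\alpha\omega\,\sign(\beta_j^0),\ \sigma^2+\tau_0^2(\omega^2-1)\big).
\]
Table \ref{tab1} shows the resulting coverage, averaged over designs. The entries are computed from this formula and are not simulated.

\begin{table}[!htb]
\centering
\begin{tabular}{c||c|c|c|c}
$p/n$ & 5 & 20 & 100 & 1000\\ \hline
shift $\alpha\omega$ & 1.65 & 2.28 & 2.85 & 3.53\\
coverage of a large coefficient & 0.66 & 0.32 & 0.04 & $<0.001$
\end{tabular}
\caption{Limiting coverage of $\bp_j$ at nominal level 0.95.}\label{tab1}
\end{table}

The simulations in \cite{bvdg15} have $p/n=5$. At this ratio, conditioning the limit law of an irrelevant variable on a non-zero coefficient gives coverage of about $0.965$. Such variables make up nearly all of $S^\dagger$, and the average reported there for (M1) is $0.97$. The theory is thus consistent both with the good average and with the few poorly covered coefficients.

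\section{Discussion}

Conditioning on the design makes the linear model correct, but the nonlinearity reappears in the parameter as a Lasso penalty. The penalty depends on $p$, so adding irrelevant variables changes the target. Table \ref{tab2} summarizes the consequences. They favor the projection as a target whenever the design may be regarded as random.

\begin{table}[!htb]
\centering
\begin{tabular}{l|l|l}
size of the nonlinearity & (B2) of \cite{bvdg15} & average coverage on $S^\dagger$\\ \hline\hline
$n^{-1/2}\lesssim\tau\ll1/\alpha$ & fails for all solutions & nominal\\
$\tau\asymp1/\alpha$ & fails for all solutions & positive, below nominal\\
$\tau\gg1/\alpha$ & fails for all solutions & zero
\end{tabular}
\caption{Asymptotic behavior of the usual intervals for the basis pursuit parameter.}\label{tab2}
\end{table}

Our proof uses rotation invariance of the irrelevant variables. Remark 2 shows that a condition on them is needed, but we do not know whether independent non-Gaussian entries suffice. Nonlinear dependence on all $p$ variables, and correlated designs with $p\asymp n$, are also not covered. The remainder in Theorem \ref{th1} decays only logarithmically, so Theorem \ref{th2} is the better guide for moderate $p/n$.

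\section{Proofs}\label{proofs}

The letter $C$ denotes constants that do not depend on $n$, $j$ or $x$, and $n$ is taken large. We write ``whp'' for ``with probability tending to one'', and $\|\cdot\|_{\max}$ for the largest modulus of a matrix entry.

\subsection{Proof of Theorem \ref{th1}}

\subsubsection{Preliminary results}

We use Gordon's comparison theorem \cite{gordon85}, in the form given in \cite{toh15}. Let the matrix $\Gamma$ and the vectors $H_1,H_2$ have independent standard normal entries. For compact sets $D_1,D_2$, continuous $\chi$ and real $t$,
\begin{align}
&\PP\Big[\min_{v\in D_1}\max_{w\in D_2}\{v^T\Gamma w+\chi(v,w)\}<t\Big]\nonumber\\
&\qquad\le2\,\PP\Big[\min_{v\in D_1}\max_{w\in D_2}\{\|w\|_2H_1^Tv+\|v\|_2H_2^Tw+\chi(v,w)\}\le t\Big].\label{gordon}
\end{align}
We call the second min-max the comparison value.

The rows of $\bw$ have covariance $\Omega=\Sigma-\Sigma_{\bullet S}\Sigma_{SS}^{-1}\Sigma_{S\bullet}$. This matrix vanishes outside $S^c\times S^c$, has eigenvalues in $[1/K,K]$ there, and has diagonal at most $1$. The matrix $\Sigma-\Omega$ is positive semidefinite with trace at most $Ks$.

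We treat $\tau=0$ at the end of the proof. For $\tau>0$ we replace $\ff$ by $\ff/\tau$, so that $\|g\|_2=\sqrt n$. Since $\bx_S^Tg=0$, conditionally on $(\bx_S,\ff)$,
\[
G=\bx^Tg/\sqrt n=\bw^Tg/\sqrt n\sim\NN(0,\Omega).
\]
From $2p\bar\Phi(\alpha)=n$ we get
\begin{equation}\label{orders}
ne^{\alpha^2/2}\le p\le C\alpha ne^{\alpha^2/2},\qquad \alpha\le\sqrt{2\log p},\qquad
\frac{\log\alpha}{\alpha^2}+s\sqrt{\frac{\log p}n}\le C\delta^2 .
\end{equation}
Let $m=\lceil n\alpha^2\rceil\le p$, and let $\|x\|_{[m]}$ be the average of the $m$ largest values $|x_l|$. This norm is at most $\min(\|x\|_\infty,\|x\|_2/\sqrt m)$.

The next lemma gives versions of the Garnaev--Gluskin bound \cite{gg84} and of the quotient property \cite{woj10}, with sharp constants where we need them. For isotropic design, the role of $\alpha$ in the minimal $\ell_1$-norm is known from \cite{wdy22}.

\begin{lemm}\label{lem1}
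The following hold on an event $\mathcal E^0$ whose probability tends to one.
\begin{enumerate}
\item[(a)] $\|\hat\Sigma-\Sigma\|_{\max}\le C\sqrt{\log(p)/n}$ and $\|G\|_\infty\le2\sqrt{\log p}$.
\item[(b)] Every $b$ with $\bx b=g$ satisfies
\[
\|b_{S^c}\|_2\le\frac{C\alpha}{\sqrt n}\|b\|_1,\qquad
\max_j\|b_{S\cup\{j\}}\|_1\le C\delta^2\|b\|_1,\qquad
\|b\|_1\ge(1-C\delta^2)\frac{\sqrt n}\alpha .
\]
\item[(c)] $\|\bx^Tv\|_{[m]}\ge(1-C\delta^2)\,\alpha\|v\|_2$ for all $v\in\R^n$.
\end{enumerate}
\end{lemm}

\noindent Proof. Part (a) follows from Bernstein's inequality, Gaussian tails and union bounds. Below, $a_\pm=\alpha\pm4\log(\alpha)/\alpha$, and we use $\bar\Phi(x+y)\le e^{-xy}\bar\Phi(x)$ for $x,y\ge0$. The vectors $H\sim\NN(0,\Omega)$ and $H'\sim\NN(0,I)$ are independent, with $H'$ of the dimension required.

(b) We have $\EE\|\soft_{a_+}(G)\|_2^2\le4p\bar\Phi(a_+)/\alpha^2\le2n\alpha^{-6}$. Hence $\|\soft_{a_+}(G)\|_2\le\sqrt n/\alpha^2$ whp, and the same holds for $H$.

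Multiply $\bw$ from the left by $n-s-1$ orthonormal rows that are orthogonal to $\bx_S$ and $g$. The result $\bw_2$ has i.i.d.\ $\NN(0,\Omega)$ rows and is independent of $G$. Moreover, $\bx b=g$ implies $\bw_2b=0$. Apply (\ref{gordon}) to the minimum of $\|\bw_2w\|_2+a_+\|w\|_1$ over $w$ supported on $S^c$ with $w^T\Omega w=1$. The comparison value is at least
\[
\|H'\|_2-\sqrt K\,\|\soft_{a_+}(H)\|_2>\sqrt n/2\quad\mbox{whp}.
\]
This gives the first inequality, for all $b$ in the kernel of $\bw_2$.

Next, $(\hat\Sigma b)_S=\bx_S^Tg/n=0$, so (a) gives $\|(\Sigma b)_S\|_2\le C\sqrt{s\log(p)/n}\,\|b\|_1$. By (A1),
\begin{equation}\label{bS}
\|b\|_2\le C\big(\|(\Sigma b)_S\|_2+\|b_{S^c}\|_2\big).
\end{equation}
Thus $\|b_{S\cup\{j\}}\|_1\le\sqrt{s+1}\,\|b\|_2\le Cs\sqrt{\log(p)/n}\,\|b\|_1$, and the second inequality follows from (\ref{orders}). The third follows from $G_S=0$ and
\[
\sqrt n=G^Tb\le a_+\|b\|_1+\|\soft_{a_+}(G)\|_2\|b_{S^c}\|_2\le(a_++C/\alpha)\|b\|_1 .
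\]

(c) The norm $\|x\|_{[m]}$ is the maximum of $b^Tx$ over $\|b\|_1\le1$, $\|b\|_\infty\le1/m$, and such $b$ have $\|b\|_2\le1/\sqrt m$. So the comparison value for $\min_{\|v\|_2=1}\|\bw^Tv\|_{[m]}$ is at least $\|H\|_{[m]}-\|H'\|_2\sqrt{K/m}$.

Let $H''\sim\NN(0,\Sigma-\Omega)$ be independent of $H$. Then $\|H''\|_{[m]}\le1/\alpha$ whp. Let $M$ be the number of coordinates of $H+H''\sim\NN(0,\Sigma)$ that exceed $a_-$ in modulus. We have $\EE M=2p\bar\Phi(a_-)\ge n\alpha^3\ge2m$. The indicators are even functions, so by Mehler's formula their correlations are at most $\Sigma_{ll'}^2$. Hence $\mathrm{Var}(M)\le K^2\EE M$, and $M\ge m$ whp. Therefore $\min_{\|v\|_2=1}\|\bw^Tv\|_{[m]}\ge a_--C/\alpha$ whp.

Finally, by (a) and (A3) the operator norm of $\bx-\bw$ is at most $C\sqrt n$. So $\|(\bx-\bw)^Tv\|_{[m]}\le C\|v\|_2/\alpha$.\hfill$\Box$

\subsubsection{Proof}

Lemma \ref{lem1} locates $u^\dagger$ only up to a relative error $\delta$, and the Cauchy--Schwarz inequality would then lose a factor $\sqrt n$ in $X_j^Tu^\dagger$. We avoid this loss by embedding (\ref{bp}) in a two-parameter family of linear programs. For each member the error in the dual vector points in a random direction. Monotonicity of subgradients then carries the estimate back to (\ref{bp}), without any strong convexity. Separating one variable follows the leave-one-out method \cite{elk13,jm18}, and rotation invariance was used for single coefficients in \cite{zsc22}.

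\paragraph{Step 1: the auxiliary programs.}
Fix $j$, let $T=S\cup\{j\}$, and let $\mathcal F$ be generated by $(\bx_T,\ff)$. Put
\[
\bx'=\bx-X_j\Sigma_j^T,\qquad \bu=\bx'_{T\setminus\{j\}} .
\]
The $j$th column of $\bx'$ is zero. By (A2), the residual matrix $\bw'=\bx-\bx_T\Sigma_{TT}^{-1}\Sigma_{T\bullet}$ has i.i.d.\ centered Gaussian rows and is independent of $\mathcal F$. Each variable in $\bx'-\bw'$ is a linear combination of those in $T$ and is uncorrelated with the $j$th. Hence $\bx'=\bu L+\bw'$ for a deterministic matrix $L$.

For real $y,y'$ set
\[
t=(G_j+y)/\sqrt n,\qquad t'=(G_j+y')/\sqrt n,\qquad r=g-tX_j .
\]
These are $\mathcal F$-measurable. Consider
\begin{equation}\label{aux}
\min\{\|\beta^*+\Delta\|_1;\ \bx'\Delta=r,\ \Sigma_j^T\Delta=t'\}.
\end{equation}
The program is feasible almost surely, because $\bx'$ has rank $n$ and the last constraint can be met by adjusting $\Delta_j$. Let $\Delta$ be a solution, and let $(u,h)$ be the dual solution of least Euclidean norm. Then
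\[
z=\bx'^Tu+h\Sigma_j
\]
is a subgradient of $\|\cdot\|_1$ at $\beta^*+\Delta$. Its $j$th coordinate shows that $h=z_j\in[-1,1]$.

Put $\Delta^\dagger=\bp-\beta^*$ and $y^\dagger=\sqrt n\,\Sigma_j^T\Delta^\dagger-G_j$. The remainder defined by (\ref{main}) is
\[
R_j=y^\dagger+\alpha z_j^\dagger .
\]
We have $z^\dagger=\bx'^Tu^\dagger+z_j^\dagger\Sigma_j$ and $\bx'\Delta^\dagger=g-(\Sigma_j^T\Delta^\dagger)X_j$. The inequality $(z-z^\dagger)^T(\Delta-\Delta^\dagger)\ge0$ for subgradients therefore reads
\begin{equation}\label{mono}
(z_j^\dagger-X_j^Tu)(y-y^\dagger)+(h-z_j^\dagger)(y'-y^\dagger)\ge0 .
\end{equation}

\paragraph{Step 2: location of the dual vector.}
Let $0\le x\le\sqrt{2\log p}$ and $B=\alpha+x$, and suppose $|y|,|y'|\le4B$. On $\mathcal E^0$ we have $|t|\le C\sqrt{\log(p)/n}$ and $\|r-g\|_2\le C\sqrt{\log p}\le C\delta^2\sqrt n$. Since $\bx^Tu=z+(X_j^Tu-h)\Sigma_j$, Lemma \ref{lem1}(c) gives
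\[
(1-C\delta^2)\,\alpha\|u\|_2\le1+K(2\sqrt n\|u\|_2+1)/\sqrt m .
\]
Hence $\alpha\|u\|_2\le1+C\delta^2$.

Let $b$ be obtained from $\Delta$ by adding $t-t'$ to its $j$th entry. Then $\bx b=g$, $\bx'b=r$ and $\Sigma_j^Tb=t$. Also $z_lb_l=|b_l|$ for $l\notin T$. By Lemma \ref{lem1}(b),
\begin{equation}\label{value}
u^Tr+ht=z^Tb\ge\|b\|_1-2\|b_T\|_1\ge(1-C\delta^2)\sqrt n/\alpha .
\end{equation}
Combining the two bounds, on $\mathcal E^0$,
\begin{equation}\label{close}
\alpha\,g^Tu/\sqrt n=1+O(\delta^2),\qquad \|\alpha u-g/\sqrt n\|_2\le C\delta .
\end{equation}

\paragraph{Step 3: the inner product with $X_j$.}
Let $\Pi$ be the projection on the column space of $\bu$, and let $\tilde r=r-\Pi r$. Let $\mathcal V$ be the span of $\bu$ and $r$, and let $u^\perp$ be the component of $u$ orthogonal to $\mathcal V$. Then
\begin{equation}\label{three}
X_j^Tu=X_j^T\Pi u+\frac{(X_j^T\tilde r)(\tilde r^Tu)}{\|\tilde r\|_2^2}+X_j^Tu^\perp .
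\end{equation}
On $\mathcal E^0$ the eigenvalues of $\bu^T\bu/n$ are at least $1/(2K)$. Furthermore,
\[
\|\bu^TX_j\|_\infty\le C\sqrt{n\log p},\qquad \|\bu^Tu\|_\infty\le2,\qquad \bu^Tg=-\sqrt n\,G_j\Sigma_{T\setminus\{j\},j}.
\]
It follows that
\begin{equation}\label{proj}
\|\Pi X_j\|_2\le C\sqrt{s\log p},\qquad \|\Pi u\|_2\le C\sqrt{s/n},\qquad \|\Pi r\|_2\le C\sqrt{\log p}.
\end{equation}
So the first term in (\ref{three}) is $O(\eta/\alpha)$. For the second, (\ref{close}) and (\ref{proj}) give
\[
\frac{X_j^T\tilde r}{\sqrt n}=G_j-(G_j+y)\hat\Sigma_{jj}-\frac{X_j^T\Pi r}{\sqrt n}=-y+O\Big(\frac{s\log p}{\sqrt n}\Big),
\qquad
\frac{\alpha\sqrt n\,\tilde r^Tu}{\|\tilde r\|_2^2}=1+O(\delta^2).
\]
For the third, $\alpha\|u^\perp\|_2\le\|\alpha u-r/\sqrt n\|_2\le C\delta$. Define $\zeta=\sqrt n\,X_j^Tu^\perp/(\|X_j\|_2\|u^\perp\|_2)$, with $0/0=0$. We have shown that on $\mathcal E^0$,
\begin{equation}\label{point}
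|\alpha X_j^Tu+y|\le C(\eta+B\delta^2+\delta|\zeta|).
\end{equation}

We bound $\zeta$ without restricting to $\mathcal E^0$. Condition on $\mathcal F$, and let $O$ be an orthogonal matrix that fixes $\mathcal V$ pointwise. Then $O\bx'=\bu L+O\bw'$ has the same law as $\bx'$. Replacing $\bx'$ by $O\bx'$ in (\ref{aux}) leaves the feasible set unchanged and replaces $(u,h)$ by $(Ou,h)$. Hence $u^\perp$ is spherically distributed in $\mathcal V^\perp$, which has dimension at least $n/2$. By the bound for spherical caps,
\begin{equation}\label{cap}
\PP[|\zeta|>v]\le2e^{-v^2/4}\qquad(v\ge0).
\end{equation}

\paragraph{Step 4: return to basis pursuit.}
Take a square grid of mesh $\alpha^{-3}$ in $[-4B,4B]^2$. It has at most $CB^8$ points. By (\ref{cap}), outside an event of probability at most $e^{-x^2}$ we have $|\zeta|\le C(x+\sqrt{\log\alpha})$ at all of them. Note that $\delta\sqrt{\log\alpha}\le\eta$ and $\alpha\delta^2=\eta$. If $\mathcal E^0$ also holds, then by (\ref{point}),
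\[
|\alpha X_j^Tu+y|\le e_x:=C(\eta+\delta x)<B\quad\mbox{at every grid point }(y,y').
\]

For $y=y'$, inequality (\ref{mono}) says $(h-X_j^Tu)(y-y^\dagger)\ge0$. At a grid point with $y=y'\in[2B,3B]$ we have $\alpha(h-X_j^Tu)\ge y-\alpha-e_x>0$, so $y^\dagger\le3B$. In the same way, $y^\dagger\ge-3B$.

We can therefore choose a grid point with $|y'-y^\dagger|\le\alpha^{-3}$ and $\ell:=y^\dagger-y\in[1/\alpha,2/\alpha]$. Multiplying (\ref{mono}) by $\alpha$ gives
\[
(R_j-\ell-e_x)\,\ell\le2\alpha^{-2},\qquad\mbox{so that}\qquad R_j\le e_x+4/\alpha .
\]
A grid point with $y-y^\dagger\in[1/\alpha,2/\alpha]$ gives $R_j\ge-e_x-4/\alpha$. This proves (\ref{tail}) for $x\le\sqrt{2\log p}$, with $\mathcal E^0$ in place of $\mathcal E_n$.

Let $\mathcal E_n$ be the part of $\mathcal E^0$ on which the bound for $x=\sqrt{2\log p}$ holds for all $j$. This removes probability at most $1/p$ and gives (\ref{tail}) for all $x$.

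If $\tau=0$, then $\bx\Delta^\dagger=0$, and the proof of the first two inequalities in Lemma \ref{lem1}(b) applies to $\Delta^\dagger$. Minimality gives $\|\Delta^\dagger_{S^c}\|_1\le\|\Delta_S^\dagger\|_1$. Hence $\Delta^\dagger=0$ whp, and (\ref{main}) holds on this event with $R=0$.\hfill$\Box$

\medskip
For Remark 1, the support of $\beta^*$ enters the argument for $\tau>0$ only in (\ref{value}). By Lemma \ref{lem1}(b), the additional coordinates have $\ell_1$-norm at most $\sqrt{s_1}\|b_{S^c}\|_2\le C\alpha\sqrt{s_1/n}\,\|b\|_1$. With the enlarged $\eta$ this is at most $C\delta^2\|b\|_1$. The same bound handles $\tau=0$.

\subsection{Proof of Corollaries \ref{cor1} and \ref{cor2}}

The map $\LL$ is continuous and piecewise affine. On the piece with support $A$ and signs $z_A$, its non-zero part is $(\Sigma_{AA})^{-1}(c_A-\lambda z_A)$. Integrating along a segment gives
\begin{equation}\label{lip}
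|\LL_j(c,\lambda)-\LL_j(c',\lambda')|\le\sum_lw_{jl}\big(|c_l-c_l'|+|\lambda-\lambda'|\big).
\end{equation}
With Theorem \ref{th1} and Markov's inequality, this proves the first claim of Corollary \ref{cor1}.

Taking $A=\{1,\ldots,p\}$ and $A=\{j,l\}$ in the definition of $w_{jl}$ shows that the rows of $\Theta$ and $\Sigma$ have $\ell_1$-norm at most $K$. The second claim now follows from
\[
\bp-\beta^*=\Theta\big(\bx^Tg/n-\lambda z^\dagger+\tau R/\sqrt n\big).
\]

For Corollary \ref{cor2}, let $V=\bx^T(\ff-\bx\beta^0)/n$. Its entries are centered with variance $O(1/n)$. We have
\[
c=\Sigma\beta^0+V+(\Sigma-\hat\Sigma)(\beta^*-\beta^0),
\]
and both $\|\beta^*-\beta^0\|_1$ and $\tau-\tau_0$ are $O_P(n^{-1/2})$. Put $c^0=\Sigma\beta^0+V$ and $\lambda_0=\tau_0\alpha/\sqrt n$. By (\ref{lip}), $\bp_j=\LL_j(c^0,\lambda_0)+o_P(n^{-1/2})$.

Define $\tilde\beta_A=\beta_A^0+(\Sigma_{AA})^{-1}V_A-\lambda_0\nu$ and $\tilde\beta_{A^c}=0$. Whp this vector has the signs of $\beta^0$, and then it satisfies the optimality conditions for $\LL(c^0,\lambda_0)$ on $A$. For $l\notin A$,
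\[
c_l^0-(\Sigma\tilde\beta)_l=\tilde V_l+\lambda_0\Sigma_{lA}\nu,\qquad \tilde V_l=V_l-\Sigma_{lA}(\Sigma_{AA})^{-1}V_A .
\]
The condition at $l$ is therefore met after changing $c^0_l$ by at most $(|\tilde V_l|-c_1\lambda_0)_+\le\tilde V_l^2/(c_1\lambda_0)$. This has expectation $O(1/(\alpha\sqrt n))$, uniformly in $l$. By (\ref{lip}), $\bp_j=\tilde\beta_j+o_P(n^{-1/2})$. The central limit theorem for $V_A$ completes the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

Normalize $\tau=1$ and let $\psi(x)=\kappa\EE(|N|-x)_+^2$. Gaussian integration by parts gives $\EE[|N|(|N|-\alpha)_+]=\PP[|N|>\alpha]=1/\kappa$. Hence $\psi(\alpha)=1-\omega^{-2}$ and $\psi'(\alpha)=-2/(\alpha\omega^2)$. Put
\[
a_*=1/(\alpha\omega),\qquad b_*=\sqrt{\psi(\alpha)}/\alpha,\qquad \Psi(x)=a_*^2x^2+\psi(x)-1 .
\]
Then $a_*^2+b_*^2=\alpha^{-2}$, and $\Psi$ is strongly convex with $\Psi(\alpha)=\Psi'(\alpha)=0$.

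Lemma \ref{lem1}(a) still holds. The proof of part (b), with a large constant in place of $a_+$, shows that whp every solution of $\bx b=g$ has $\|b_{S^c}\|_2\le C\|b\|_1/\sqrt n$ and $\|b_T\|_1=o(\|b\|_1)$.

Conditionally on $G$, apply (\ref{gordon}) to the minimum of $b_*\|\bw_2w\|_2+\|w\|_1-a_*G^Tw$ over unit vectors supported on $S^c$. The comparison value is at least
\[
b_*\|H'\|_2-\|\soft_1(a_*G-b_*H)\|_2=o_P(\sqrt n),
\]
by the law of large numbers. Hence, uniformly over the solutions of $\bx b=g$,
\[
\|b\|_1\ge a_*\sqrt n-o_P(\sqrt n)\|b_{S^c}\|_2,\qquad\mbox{and so}\qquad \|b\|_1\ge(a_*-o_P(1))\sqrt n .
\]

Now consider (\ref{aux}) with $y=y'$ fixed. As in (\ref{value}), $u^Tr\ge(a_*-o_P(1))\sqrt n$. Let $\hat x=1/\|u\|_2$, and let $\hat\vartheta$ be the angle between $u$ and $g$. Then $\hat x\le2/a_*$ whp, and
\begin{equation}\label{cos}
\cos\hat\vartheta\ge a_*\hat x-o_P(1).
\end{equation}

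For the opposite bound, fix $x\ge0$ and $\vartheta\in[0,\pi]$. If the unit vector $v$ has angle $\vartheta$ with $g$, then
\[
\bx_{T^c}^Tv=\cos(\vartheta)G_{T^c}+\sin(\vartheta)\Gamma^Tv',
\]
where $v'$ is a unit vector in $\R^{n-1}$ and $\Gamma$ is standard Gaussian and independent of $G$. Since $\|\soft_x(b)\|_2=\max_{\|w\|_2\le1}(w^Tb-x\|w\|_1)$, inequality (\ref{gordon}) and the law of large numbers give
\[
\min_v\|\soft_x(\bx_{T^c}^Tv)\|_2/\sqrt n\ge\sqrt{\psi(x)}-\sin\vartheta-o_P(1).
\]
The operator norm of $\bx_{T^c}$ is at most $C\sqrt n$ whp. Both sides are then Lipschitz in $(x,\vartheta)$, so the bound is uniform on compact sets.

At $(\hat x,\hat\vartheta)$ the left side is zero, because $\|\bx_{T^c}^Tu\|_\infty\le1$. Thus $\psi(\hat x)\le\sin^2\hat\vartheta+o_P(1)$. With (\ref{cos}) this yields $\Psi(\hat x)\le o_P(1)$. Therefore $\hat x\to\alpha$ and $\cos\hat\vartheta\to1/\omega$ in probability. By (\ref{proj}), $\tilde r^Tu/\sqrt n\to a_*$ and $\|u^\perp\|_2\to b_*$. Now (\ref{three}) gives
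\[
X_j^Tu=-a_*y+b_*\zeta+o_P(1).
\]
The component of $X_j$ in $\mathcal V^\perp$ has norm $(1+o_P(1))\sqrt n$, and $u^\perp$ is spherical. So the conditional law of $\zeta$ given $\mathcal F$ tends to $\NN(0,1)$.

Since $\Sigma=I$, we have $y^\dagger=\sqrt n(\bp_j-c_j)$, and $h=\sign(\sqrt nc_j+y)$ whenever $\sqrt nc_j+y\ne0$. By (\ref{mono}), $X_j^Tu>h$ implies $y^\dagger\ge y$, and $X_j^Tu<h$ implies $y^\dagger\le y$. On the other hand,
\[
-a_*y+b_*N>h\quad\Longleftrightarrow\quad \soft_{1/a_*}\big(\sqrt nc_j+(b_*/a_*)N\big)-\sqrt nc_j>y .
\]
Here $1/a_*=\alpha\omega$ and $b_*/a_*=\sqrt{\omega^2-1}$. The variable compared with $y$ on the right is tight, uniformly in $c_j$. Applying this on a fine finite grid of values $y$, of which at most one has $\sqrt nc_j+y=0$, proves the claim.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop1} and Theorem \ref{th3}}

For Gaussian rows with (A1) and the row sparsity and tuning in (A5), it is shown in \cite[Th.~2.4 and its proof]{vdg14} that the rows $\hat\Theta_j$ satisfy
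\begin{equation}\label{node}
\max_j\|\hat\Theta_j-\Theta_j\|_1=O_P\big(d\sqrt{\log(p)/n}\big),\qquad
\|\hat\Theta\hat\Sigma-I\|_{\max}=O_P\big(\sqrt{\log(p)/n}\big),
\end{equation}
and that $\max_j|(\hat\Theta\hat\Sigma\hat\Theta^T)_{jj}-\Theta_{jj}|=o_P(1)$.

\begin{lemm}\label{lem2}
Assume (A1)--(A3) and (A5). Then $\|\hat\beta-\beta^*\|_1=o_P(1/\sqrt{\log p})$ and
\[
\|\hat b-\Theta(c+\bx^T\xi/n)\|_\infty=o_P(n^{-1/2}),\qquad \hat\sigma^2=\tau^2+\sigma^2+O_P(n^{-1/2}).
\]
\end{lemm}

\noindent Proof. We have $Y=\bx\beta^*+g+\xi$ and $\|\bx^T(g+\xi)\|_\infty\le C\sqrt{n\log p}$ whp. The compatibility constant of $S$ is bounded away from zero whp, since $s\|\hat\Sigma-\Sigma\|_{\max}\to0$. The oracle inequality \cite[Th.~6.1]{book} gives
\[
\|\hat\beta-\beta^*\|_1=O_P\big(s\sqrt{\log(p)/n}\big),\qquad \|\bx(\hat\beta-\beta^*)\|_2^2=O_P(s\log p).
\]
Hence $\hat\sigma^2=\|g+\xi\|_2^2/n+O_P(s\log(p)/n)$, which gives the last claim. The expansion of $\hat b$ follows from (\ref{node}) and
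\[
\hat b=\beta^*+\hat\Theta\bx^T(g+\xi)/n-(\hat\Theta\hat\Sigma-I)(\hat\beta-\beta^*).\eqno\Box
\]

\paragraph{Proposition \ref{prop1}.}
Project the equation $\bx\beta=\ff$ on the orthogonal complement of $\bx_S$. Given $(\bx_S,\ff)$, the projected columns outside $S$ have a joint density. So the non-zero vector $g$ is almost surely not in the span of fewer than $n-s$ of them. The $\ell_1$-bound is Lemma \ref{lem1}(b) for $b=(\beta-\beta^*)/\tau$. By Lemma \ref{lem2}, (B2) then forces $\tau\sqrt n/\alpha=o_P(1/\sqrt{\log p})$, and $\alpha\le\sqrt{2\log p}$.\hfill$\Box$

\paragraph{Theorem \ref{th3}.}
Write $\Delta=(\bp-\beta^*)/\tau$ and $G=\bx^Tg/(\tau\sqrt n)$. By Lemma \ref{lem2}, uniformly in $j$,
\begin{equation}\label{err}
\sqrt n(\hat b_j-\bp_j)=\tau(\Theta_j^TG-\sqrt n\Delta_j)+\Theta_j^T\bx^T\xi/\sqrt n+o_P(1).
\end{equation}
By Lemma \ref{lem1}(b) and (c), whp
\[
(1-C\delta^2)\|\Delta\|_1\le\Delta^Tz^\dagger\le\sqrt n\,\|u^\dagger\|_2\le C\sqrt n/\alpha,
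\]
and so $\|\Delta_{S^c}\|_2\le C$. Theorem \ref{th1} gives $\|(\Sigma\Delta)_S\|_2\le C\sqrt{s\log(p)/n}$ whp. Hence $\|\Delta\|_2\le C$ whp, by (\ref{bS}).

Fix a small $\epsilon>0$. Let $G''\sim\NN(0,\Sigma-\Omega)$ be independent of the data, and put $G'=G+G''\sim\NN(0,\Sigma)$. For all but $o_P(n)$ indices $j$, each of
\[
\sqrt n|\Delta_j|,\qquad \sqrt n|(\Sigma\Delta)_j|,\qquad |G_j''|,\qquad |\Theta_j^TG''|,\qquad |R_j|
\]
is at most $\epsilon\alpha$. For the first four, the sum of squares over $j$ is $O_P(n)$. For the last, (\ref{tail}) with $x=\alpha$ bounds the expected number of exceptions on $\mathcal E_n$ by $pe^{-\alpha^2}=o(n)$.

If such an index lies in $S^\dagger$, then $|z_j^\dagger|=1$, and (\ref{main}) gives $|G_j'-\alpha z_j^\dagger|\le3\epsilon\alpha$. The variable $\Theta_j^TG'-G_j'$ is independent of $G_j'$ and has variance $\Theta_{jj}-1\le K$. So the expected number of $j$ with $|G_j'|\ge(1-3\epsilon)\alpha$ and $|\Theta_j^TG'-G_j'|>3\sqrt{K\epsilon}\,\alpha$ is at most
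\[
4p\exp\big(-\alpha^2\{(1-3\epsilon)^2+9\epsilon\}/2\big)\le4p\,e^{-(1+3\epsilon)\alpha^2/2}=o(n),
\]
by (\ref{orders}). Thus, for all but $o_P(n)$ of the at least $n-s$ indices in $S^\dagger$,
\[
|\Theta_j^TG-\sqrt n\Delta_j-\alpha z_j^\dagger|\le C\sqrt\epsilon\,\alpha .
\]

Given $\bx$, the first term in (\ref{err}) is fixed. The second is centered normal with variance $\sigma^2\Theta_j^T\hat\Sigma\Theta_j=\sigma^2\Theta_{jj}+o_P(1)$. The half-length of $\mathrm{CI}_j$ is $(q'+o_P(1))\,\sigma\sqrt{\Theta_{jj}/n}$. Both approximations are uniform in $j$. Since $q'$ is bounded whp, multiplying $\mu$ by $1+O(\sqrt\epsilon)$ changes $\Phi(q'-\mu)-\Phi(-q'-\mu)$ by $O(\sqrt\epsilon)$, uniformly in $\mu$. Letting $\epsilon\to0$ proves the formula, and the two limits follow from it.\hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}

\paragraph{Statement 1.}
By Lemma \ref{lem2} and (A3), $\hat\lambda-\lambda=O_P(\alpha n^{-3/4})=o_P(n^{-1/2})$. The rows of $\Theta$ have bounded $\ell_1$-norm, and
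\[
\hat\Theta-\Theta=\{\hat\Theta\hat\Sigma-I+\hat\Theta(\Sigma-\hat\Sigma)\}\,\Theta .
\]
So (\ref{node}) gives $\|\hat\Theta-\Theta\|_{\max}=O_P(\sqrt{\log(p)/n})$. Treating the zero and non-zero entries of $\Theta_j$ separately, we obtain
\[
\max_j\|\tilde\Theta_j-\Theta_j\|_1\le\max_j\|\hat\Theta_j-\Theta_j\|_1+d\,\|\hat\Theta-\Theta\|_{\max}=o_P(1/\alpha).
\]
In particular $\tilde\Theta$ is positive definite whp. Then $\check\beta+\hat\lambda\tilde\Theta\check z=\hat b$ for a subgradient $\check z$ at $\check\beta$. Multiplying by $\Sigma$ and using Lemma \ref{lem2} gives
\[
\|\Sigma\check\beta+\lambda\check z-c-\bx^T\xi/n\|_\infty=o_P(n^{-1/2}).
\]
By (\ref{lip}) and Corollary \ref{cor1},
\[
\sqrt n\,|\check\beta_j-\bp_j|\le\sum_lw_{jl}|X_l^T\xi|/\sqrt n+o_P(1).
\]
Given $\bx$, the sum has mean at most $K\sigma(\sqrt{2/\pi}+o_P(1))$. As a function of $\xi/\sigma$ it is Lipschitz with constant $K\sigma(1+o_P(1))$. Gaussian concentration proves the first claim.

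If $\Sigma=I$, Theorem \ref{th1} gives $\bp_j=\soft_\lambda(c_j+o_P(n^{-1/2}))$. A change of the threshold can be offset by a change of the argument that is no larger. So $\bp_j=\soft_{\hat\lambda}(c_j')$ for some $c_j'=c_j+o_P(n^{-1/2})$. By Lemma \ref{lem2}, $\hat b_j\pm q\sigma/\sqrt n$ contains $c_j'$ with conditional probability $1-\gamma+o_P(1)$.

\paragraph{Statement 2.}
We have $\hat\sigma\ge\tau$ whp and $\hat\sigma\ge\sigma-o_P(1)$. Hence $J$ contains $c_j''=c_j+\tau R_j/\sqrt n$ with conditional probability at least $1-\gamma-o_P(1)$. Whp, $\bp_j=\soft_\lambda(c_j'')$ lies between $c_j''$ and $\soft_{\hat\sigma\alpha/\sqrt n}(c_j'')$. Soft thresholding moves points toward zero, so the hull extends $J$ on at most one side, by at most $\hat\sigma\alpha/\sqrt n$.

\paragraph{Statement 3.}
Fix $t\in(0,1)$ and let $\sigma^2=1-t^2$. Divide the real line into $n^3$ intervals of equal Gaussian measure. Let $h_n$ be constant on each of them, with independent $\NN(0,t^2)$ values. Then $\int h_n^4\,d\Phi\le3$ whp. Honesty therefore gives $\liminf_n\PP[\bp_1\in I_n]\ge1-\gamma$ under this mixture.

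With probability at least $1-1/n$, the $n$ values $X_2^{(i)}$ lie in different intervals. So the law of $(\bx,\ff,Y)$ is within $1/n$ in total variation of the law under which
\[
\ff=X_1+t\xi',\qquad Y=\ff+\xi,
\]
with $\xi'\sim\NN(0,I)$ independent of $(\bx,\xi)$. Under the latter law, Corollary \ref{cor2} with $S=\{1\}$ gives $\bp_1=1-t\alpha/\sqrt n+O_P(n^{-1/2})$. For every $t$, the observed pair $(\bx,Y)$ follows the linear model in the statement.

In that model, $I_n$ thus contains a point within $\epsilon\alpha/(8\sqrt n)$ of $1-t\alpha/\sqrt n$ with probability at least $1-\gamma-o(1)$. For $\epsilon<1$, apply this with $t=\epsilon/8$ and $t=1-\epsilon/8$. With probability at least $1-2\gamma-o(1)$, the length of $I_n$ is then at least $(1-\epsilon/2)\alpha/\sqrt n$. Since $\alpha\sim\sqrt{2\log(p/n)}$, the claim follows.\hfill$\Box$

\end{document}
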